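\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\frobnorm}[1]{\left\|#1\right\|_{\mathrm F}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{Proof}{\noindent{\em Proof:}}{\hspace*{\fill}$\diamond$\par\medskip}

\begin{document}

\title{A Note on the Worst-case Sample Complexity of the Drineas--Zouzias Sparsifier under Limited and Full Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Given $A\in\R^{n\times n}$, the element-wise sparsification algorithm of Drineas and Zouzias attains spectral error $\epsilon$, with failure probability $1/n$, from $Kn\frobnorm{A}^2/\epsilon^2$ independent samples, where $K=28\ln(\sqrt2n)$. We determine how far the factor $K$ and the independence can be reduced in this worst-case guarantee. With independent samples, the best factor is $(4+o(1))\sqrt{\ln n/\ln\ln n}$. If the samples are only known to be $q$-wise independent, with $q$ even and at most $4\ln n/\ln\ln n$, the best factor is $\Theta(n^{4/q})$. The lower bound in the second result holds for the all-ones matrix and all sufficiently small $\epsilon$. It comes from a random matrix that has exactly the Gaussian moments up to degree $q+1$ and yet has a large singular value. For even $4\le q\le\ln n$, the same construction gives sign matrices with $q$-wise independent entries whose norm is $\Omega(n^{1/2+1/q}/\sqrt{q\ln n})$ with high probability, so the exponent given by the trace method is optimal.
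\end{abstract}

\section{Introduction}

Element-wise sparsification, introduced by Achlioptas and McSherry~\cite{AM07}, replaces a matrix by a few randomly chosen and rescaled entries while keeping the spectral error small. Drineas and Zouzias~\cite{DZ11} proposed the simple procedure restated as Algorithm~1. Using a matrix Bernstein inequality, they proved that $28n\ln(\sqrt2n)\frobnorm A^2/\epsilon^2$ independent samples give error at most $\epsilon$ with probability at least $1-1/n$.

\begin{algorithm}
\caption{The sparsifier of~\cite{DZ11}}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A\in\R^{n\times n}$, accuracy $\epsilon>0$, number of samples $s$.
\STATE Form $\widehat A$ by deleting from $A$ every entry of magnitude at most $\epsilon/(2n)$. If $\widehat A=0$, return $0$.
\STATE Draw positions $(i_t,j_t)$, $t=1,\dots,s$, each with law $p_{ij}=\widehat A_{ij}^2/\|\widehat A\|_{\mathrm F}^2$.
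\STATE \textbf{Output:} $\widetilde A=\sum_{t=1}^s Z_t$, where $Z_t=\dfrac{\widehat A_{i_tj_t}}{s\,p_{i_tj_t}}\,e_{i_t}e_{j_t}^T$.
\end{algorithmic}
\end{algorithm}

Two features of their theorem come from the Bernstein inequality: the logarithm, and the requirement that all samples be independent. The second matters when the positions are generated from a short seed. A standard way to do this is to make them \emph{$q$-wise independent}, meaning that any $q$ or fewer of them are independent. We ask how far each feature can be improved.

Let $K_q(n,\delta)$ be the infimum of all $K$ with the following property: for every $A\in\R^{n\times n}$, every $\epsilon>0$, every $s\ge Kn\frobnorm A^2/\epsilon^2$, and every $q$-wise independent implementation of Step~3,
\[
\Prob\left(\|A-\widetilde A\|_2>\epsilon\right)\le\delta .
\]
Define $K_\infty(n,\delta)$ in the same way for fully independent samples, so that~\cite{DZ11} gives $K_\infty(n,1/n)\le28\ln(\sqrt2n)$. Throughout, $c$ and $C$ denote positive absolute constants, and $n$ exceeds an absolute constant. Our main result is the following.

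\begin{thm}\label{thm:limited}
Let $q$ be even with $2\le q\le\ln n$, let $1/n\le\delta\le1/2$, and put $R=(n/\delta)^{2/q}$. Then
\[
cR\le K_{q+1}(n,\delta)\le K_q(n,\delta)\le C\left(R+\sqrt{qR}\right).
\]
In particular, $K_q(n,1/n)=\Theta(n^{4/q})$ for all even $q$ with $2\le q\le4\ln n/\ln\ln n$.
\end{thm}

For independent samples we also find the leading constant.

\begin{thm}\label{thm:full}
Uniformly for $1/n\le\delta\le1/2$,
\[
K_\infty(n,\delta)=(1+o(1))\sqrt{\frac{8\ln(n/\delta)}{\ln\ln n}} .
\]
The lower bound is attained by rank-one matrices, for every value of $\frobnorm A^2/\epsilon^2\ge1$.
\end{thm}

The lower bound in Theorem~\ref{thm:limited} needs only the simplest input. Put $m=\lfloor n/2\rfloor$, and let $J\in\R^{n\times n}$ have entries $1/(2m)$ in its leading $2m\times2m$ block and zeros elsewhere. Thus $J$ is the normalized all-ones matrix, padded if $n$ is odd, and $\norm J=\frobnorm J=1$. For $\epsilon\le1$, Algorithm~1 samples the non-zero entries of $J$ uniformly. We call its output $\widetilde J$.

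\begin{thm}\label{thm:example}
Let $q$, $\delta$ and $R$ be as in Theorem~\ref{thm:limited}.
\begin{enumerate}
\item[(a)] For every $s\ge n\ln^3n$ there is a $(q+1)$-wise independent sampler such that, with probability greater than $\delta$,
\[
\|J-\widetilde J\|_2>c\min\left\{\frac1{q\ln n},\ \sqrt{\frac{Rn}{s+n^2q\ln n}}\right\}.
\]
\item[(b)] For every $s\ge n$ there is a $(q+1)$-wise independent sampler such that, with probability greater than $1/n$,
\[
\|J-\widetilde J\|_2>c\min\left\{1,\ \sqrt{n^{1+2/q}/s}\right\}.
\]
\end{enumerate}
\end{thm}

For example, take $\epsilon=cn^{-1/4}/\sqrt{\ln n}$. By~\cite{DZ11}, $O(n^{3/2}\ln^2n)$ independent samples approximate $J$ to this accuracy. By part~(a), a $5$-wise independent sampler can fail more than half of the time with $n^2$ samples.

We close this section with two consequences. The first gives the amount of independence that the theorem of~\cite{DZ11} requires.

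\begin{cor}\label{cor:threshold}
Fix $\eta\in(0,1)$ and let $n$ be large in terms of $\eta$. If $q\ge(4+\eta)\ln n/\ln\ln n$, then $K_q(n,1/n)<28\ln(\sqrt2n)$. If $2\le q\le(4-\eta)\ln n/\ln\ln n$, then $K_q(n,1/n)>28\ln(\sqrt2n)$.
\end{cor}

The second concerns an $n\times n$ matrix $X$ of $q$-wise independent uniform signs. For even $q\le\ln n$, the quantity $\E\tr(XX^T)^{q/2}$ is the same as for independent signs, which gives the familiar bound $\E\norm X\le Cn^{1/2+1/q}$. This bound is nearly attained.

\begin{cor}\label{cor:signs}
For every even $q$ with $4\le q\le\ln n$ there is a random $X\in\{\pm1\}^{n\times n}$, with $(q+1)$-wise independent uniform entries, such that $\norm X\ge cn^{1/2+1/q}/\sqrt{q\ln n}$ with probability $1-o(1)$.
\end{cor}

Our lower bounds concern the sampling procedure. They do not bound the best sparse approximation, and particular $q$-wise independent samplers may do better than the ones we construct. Also, when $q\le R$, Theorem~\ref{thm:example}(a) matches the upper bound for $\epsilon\le c\min\{1/(q\ln n),\sqrt{R/(nq\ln n)}\}$. For larger $\epsilon\le c$ and $\delta=1/n$, part~(b) still forces a factor of order $n^{2/q}$, against the upper bound $n^{4/q}$. We do not determine the exponent for each such $\epsilon$ separately.

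\section{Related Work}

Table~\ref{table:summary} places our bounds next to the earlier ones. Work after~\cite{DZ11} changed the sampling probabilities. Kundu and Drineas~\cite{KD14} avoided the threshold in Step~2. Achlioptas, Karnin and Liberty~\cite{AKL13} and Braverman, Krauthgamer, Krishnan and Sapir~\cite{BKKS21} obtained better bounds for numerically sparse matrices. The latter paper also proves a lower bound on the sparsity of any approximation, tight up to logarithmic factors when the stable rank is of order $n$. These analyses assume full independence and do not determine the logarithmic factors. All of these probabilities are uniform on the all-ones matrix, so Theorem~\ref{thm:example} is unaffected if any of them is used in Step~3. By contrast, the lower bound in Theorem~\ref{thm:full} uses the threshold of Algorithm~1. The bound of~\cite{AM07}, for instance, has no logarithm in its leading term.

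The order of magnitude in Theorem~\ref{thm:full} is familiar from sparse random graphs, whose extreme eigenvalues are governed by the largest degrees~\cite{KS03,BBK19}. General bounds for matrices with independent entries that improve on the Bernstein inequality appear in~\cite{BvH16,BBK20}. Theorem~\ref{thm:full} rests on the same phenomenon. What it adds is the sharp constant, uniformly over all weights that Algorithm~1 can produce and with the deleted entries taken into account.

The use of the trace method under limited independence is standard; see~\cite{NN13}, and the study of $q$-wise independent random graphs by Alon and Nussboim~\cite{AN08}. We know of no earlier construction that matches its exponent for every even $q$. The link between limited independence and moment problems was developed for sums of bits in~\cite{BGP12}. The closest construction that we know is due to Buhai, Hsieh, Jain and Kothari~\cite{BHJK25}, who give rotationally invariant ensembles that the top eigenvalue distinguishes and low-degree polynomials do not. We need the moments to agree exactly with those of a product measure, and we need the outlier to be as large as the trace bound permits.

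Three of our steps adapt known ideas. Lemma~\ref{lem:mix} is a variant of results in~\cite{AGM03,OZ18}. The recursion in Lemma~\ref{lem:round} is the one of Heilmann and Lieb~\cite{HL72}. The count in Section~\ref{sec:partb} is the usual low-degree calculation for a planted partition~\cite{HS17}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Factor $K$} & \textbf{Independence} & \textbf{Citation} & \textbf{Comments}\\
\hline\hline
$28\ln(\sqrt2n)$ & Full & \cite{DZ11} & Sufficient\\
\hline
$(4+o(1))\sqrt{\ln n/\ln\ln n}$ & Full & Theorem~\ref{thm:full} & Necessary and sufficient\\
\hline
$\Theta(n^{4/q})$ & $q$-wise & Theorem~\ref{thm:limited} & Sufficient; necessary for small $\epsilon$\\
\hline
$\Omega(n^{2/q})$ & $q$-wise & Theorem~\ref{thm:example}(b) & Necessary for $J$ at every $\epsilon\le c$\\
\hline
\end{tabular}
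\caption{Worst-case bounds for Algorithm~1 with $s=Kn\frobnorm A^2/\epsilon^2$ samples and failure probability $1/n$. In the last two rows, $q$ is even and at most $4\ln n/\ln\ln n$.}\label{table:summary}
\end{table}

\section{Background}

\subsection{Notation}

We write $\norm\cdot$ for the spectral norm and $\frobnorm\cdot$ for the Frobenius norm, $[n]$ for $\{1,\dots,n\}$, and $e_i$ for the standard basis vectors. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $A$, $\epsilon$, $s$, $q$ and $\delta$. The symbol $G$ denotes a square matrix of independent standard Gaussians, and $g$ denotes a single standard Gaussian. The Hermite polynomials are $H_j(y)=\E(y+\mathrm ig)^j$. Thus $H_1(y)=y$, $H_2(y)=y^2-1$, and $\E H_j(g)=0$ for $j\ge1$.

For a distribution $\nu$ on $\{\pm1\}^s$ and $S\subseteq[s]$, put $\widehat\nu(S)=\E_\nu\prod_{t\in S}\xi_t$. The signs are uniform and $(q+1)$-wise independent exactly when
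\[
\beta(\nu):=\Big(\sum_{1\le|S|\le q+1}\widehat\nu(S)^2\Big)^{1/2}
\]
is zero.

\subsection{Encoding the Samples by Signs}\label{sec:signs}

Divide the support of $J$ into $m^2$ blocks of size $2\times2$, which we call \emph{cells}. A sample is described by its cell $(a_t,b_t)\in[m]^2$, its row within the cell, and a sign $\xi_t$, equal to $+1$ on the diagonal of the cell and $-1$ off it. We always draw the cells and the rows independently and uniformly. Given the cells, we draw the signs from a distribution $\nu^*$, which may depend on the cells, with $\beta(\nu^*)=0$. Any $q+1$ samples are then independent and uniform.

Let $P\in\R^{n\times m}$ have the orthonormal columns $(e_{2a-1}-e_{2a})/\sqrt2$. We have $P^TJP=0$, and each sample adds $2m/s$ to one entry of $\widetilde J$. Hence
\begin{equation}\label{eq:compress}
\|J-\widetilde J\|_2\ge\|P^T\widetilde JP\|_2=\frac ms\norm X,\qquad\text{where }X=\sum_{t=1}^s\xi_te_{a_t}e_{b_t}^T .
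\end{equation}
The next lemma allows us to begin with a distribution for which $\beta$ is not zero.

\begin{lem}\label{lem:mix}
For every distribution $\nu$ on $\{\pm1\}^s$ there is a distribution $\nu^*$ with $\beta(\nu^*)=0$ and, pointwise, $\nu^*\ge\nu/(1+2e^{q+1}\beta(\nu))$.
\end{lem}

\begin{Proof}
Assume $\beta=\beta(\nu)>0$ and put $\kappa=\frac12e^{-(q+1)}$. Under the uniform measure, a polynomial $f$ of degree at most $q+1$ satisfies $(\E f^2)^{1/2}\le e^{q+1}\E|f|$, by~\cite[Theorem~9.22]{OD14}. If also $\E f=0$, then $\max f\ge\frac12\E|f|\ge\kappa(\E f^2)^{1/2}$. By Parseval's identity and separation, the convex hull of the vectors $(\prod_{t\in S}\xi_t)_{1\le|S|\le q+1}$ therefore contains the Euclidean ball of radius $\kappa$ about the origin. So some distribution $\nu'$ has $\widehat{\nu'}(S)=-\kappa\widehat\nu(S)/\beta$ for all these $S$. Take $\nu^*=(\kappa\nu+\beta\nu')/(\kappa+\beta)$.
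\end{Proof}

\section{Proof of Theorem~\ref{thm:example}}

Part~(a) combines Lemmas~\ref{lem:hide} and~\ref{lem:round}. The first produces a matrix $Y$ with a large singular value and the same low-degree moments as $G$. The second turns $Y$ into signs whose means are proportional to its entries and whose higher moments are Hermite polynomials in them. Those polynomials have mean zero, so the signs are almost $(q+1)$-wise independent, and Lemma~\ref{lem:mix} makes them exactly so. Part~(b) is a separate, shorter argument.

\subsection{Hiding a Large Singular Value}

For a finite list $x$ of numbers, write $\tau_j(x)=\sum_ax_a^j$. Fix an integer $\ell\ge1$, put $y_a=1+a/\ell$ for $0\le a\le\ell$, and let
\[
I_a=\left[y_{a-1}+\frac1{4\ell},\ y_a-\frac1{4\ell}\right],\qquad a\in[\ell].
\]
We first show that the power sums of well-separated points can be adjusted freely.

\begin{lem}\label{lem:move}
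Let $x_a\in I_a$ for $a\in[\ell]$, and let $\eta_1,\dots,\eta_\ell$ be real numbers of magnitude at most $\eta=300^{-\ell}$. Then there are $x_1',\dots,x_\ell'\in[1,2]$ with $\tau_j(x')=\tau_j(x)+\eta_j$ for all $j\in[\ell]$.
\end{lem}

\begin{Proof}
The polynomial $Q(y)=\prod_a(y-x_a)$ alternates in sign at $y_0,\dots,y_\ell$, and
\[
|Q(y_a)|\ge\frac{a!\,(\ell-a)!}{(4\ell)^\ell}\ge\frac{\ell!}{(8\ell)^\ell}\ge(8e)^{-\ell}.
\]
Define a monic real polynomial $Q_1$ of degree $\ell$ by
\[
z^\ell Q_1(1/z)\equiv\prod_a(1-x_az)\cdot\exp\Big(-\sum_{j=1}^\ell\eta_jz^j/j\Big)\pmod{z^{\ell+1}}.
\]
Taking formal logarithms shows that its complex roots $x'$ have the required power sums. The absolute values of the coefficients of $Q_1-Q$ sum to at most $3^\ell(e^{\ell\eta}-1)\le2\ell\eta3^\ell$. On $[1,2]$ we thus have $|Q_1-Q|\le2\ell\eta6^\ell\le12^\ell\eta<(8e)^{-\ell}$. So $Q_1$ also alternates in sign at $y_0,\dots,y_\ell$, and all its roots lie in $[1,2]$.
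\end{Proof}

To find many such groups of points in the spectrum of $G$, we use the following known result.

\begin{thm}\label{thm:mp}\textsc{[\cite{BMY03}]}
Let $G$ be $m\times m$. The Kolmogorov distance between the empirical distribution of the eigenvalues of $GG^T/m$ and the law with density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $(0,4)$ is $O(m^{-1/8})$ in probability.
\end{thm}

\begin{lem}\label{lem:hide}
Let $m$ be large, $1\le\ell\le\ln m$, $1/(3m)\le\omega\le1$, and $\theta=10^{-9}(m/\omega)^{1/\ell}$. There is a random $Y\in\R^{m\times m}$ such that
\begin{enumerate}
\item[(i)] $\E f(Y)=\E f(G)$ for every polynomial $f$ of degree at most $2\ell+1$ in the entries;
\item[(ii)] $\Prob(\norm Y\ge\sqrt{m\theta})\ge(1-o(1))\,\omega$;
\item[(iii)] $(\E|Y_{ab}|^r)^{1/r}\le C_1(\sqrt r+r\sqrt{\theta/m})$ for all $a,b$ and $2\le r\le m$, where $C_1\ge1$ is an absolute constant.
\end{enumerate}
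\end{lem}

\begin{Proof}
If $\theta\le1$, take $Y=G$. Otherwise let $x$ be the list of eigenvalues of $GG^T/m$. Call $x$ \emph{regular} if it has an element $x_0\le1$ and at least $M=\lceil m/(20\ell)\rceil$ elements in each $I_a$. Each $I_a$ has mass at least $1/(4\pi\ell)$ under the law in Theorem~\ref{thm:mp}, so $x$ is regular with probability $1-o(1)$. If $x$ is not regular, put $x'=x$.

If $x$ is regular, let $\iota\in\{0,1\}$ be an independent variable with mean $\omega$, and replace $x_0$ by $\theta$ when $\iota=1$. Next choose $M$ disjoint groups of eigenvalues, each with one point in every $I_a$. Move these points so that their combined $j$-th power sum changes by
\[
-\iota\,(\theta^j-x_0^j)\quad\text{if }1\le j\le\ell/2,\qquad\qquad-\omega\,(\theta^j-x_0^j)\quad\text{if }\ell/2<j\le\ell .
\]
Lemma~\ref{lem:move}, applied to each group with a $1/M$ share of the change, allows this because
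\[
\max\{\theta^{\ell/2},\ \omega\theta^\ell\}\le\sqrt3\cdot10^{-9\ell/2}\,m\le6000^{-\ell}m\le300^{-\ell}M .
\]
The resulting list $x'$ satisfies
\begin{equation}\label{eq:powers}
\tau_j(x')=\tau_j(x)\quad(j\le\ell/2),\qquad\qquad\E\left(\tau_j(x')\mid x\right)=\tau_j(x)\quad(j\le\ell).
\end{equation}
Define $Y=\sqrt m\,U\operatorname{diag}(\sqrt{x'})V^T$, where $U$ and $V$ are independent Haar orthogonal matrices, independent of $x$ and $\iota$. With $x$ in place of $x'$, this formula gives a matrix distributed as $G$. Property~(ii) is immediate.

For~(i), consider $\E_{U,V}f(UDV^T)$ as a polynomial in the entries of a diagonal matrix $D$. It is invariant under their permutations and sign changes, so it is a symmetric polynomial of degree at most $\ell$ in their squares. Hence $\E(f(Y)\mid x')$ is a fixed linear combination of products $\tau_{j_1}(x')\cdots\tau_{j_k}(x')$ with $j_1+\dots+j_k\le\ell$. At most one index in such a product exceeds $\ell/2$. By Eqn.~\eqref{eq:powers}, its expectation is the same for $x'$ as for $x$.

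For~(iii), recall that a coordinate of a uniform unit vector in $\R^m$ has $L_r$ norm at most $C\sqrt{r/m}$. The rank-one term belonging to $\theta$ therefore contributes at most $C\sqrt{m\theta}\cdot r/m$ to the $L_r$ norm of $Y_{ab}$. All other elements of $\sqrt{x'}$ are at most $\zeta=\max\{\sqrt2,\norm G/\sqrt m\}$. Conditioned on everything except $U$, their contribution has $L_r$ norm at most $C\zeta\sqrt r$. Finally, $(\E\zeta^r)^{1/r}\le C$ for $r\le m$, by Gaussian concentration.
\end{Proof}

\subsection{Rounding to Signs}

Several samples may share a cell. If their signs were independent given $Y$, their common mean would make them positively correlated. The next lemma supplies a negative dependence that cancels this effect at every order.

\begin{lem}\label{lem:round}
Let $\rho>0$, $y\in\R$ and an integer $k\ge1$ satisfy $\rho|y|\le1/2$ and $\rho^2k\le1/16$. Then there is a distribution on $\{\pm1\}^k$ under which $\E\prod_{t\in T}\xi_t=\rho^{|T|}H_{|T|}(y)$ for every $T\subseteq[k]$.
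\end{lem}

\begin{Proof}
Give $\xi$ the mass $2^{-k}\E_g\prod_t\left(1+\rho(y+\mathrm ig)\xi_t\right)$. Expanding the product shows that these masses are real, sum to one, and have the stated moments. To see that they are positive, fix $\xi$ and put $w_t=\rho\xi_t/(1+\rho y\xi_t)$, so that $|w_t|\le2\rho$. The mass of $\xi$ is a positive multiple of $F([k])$, where $F(T)=\E_g\prod_{t\in T}(1+\mathrm iw_tg)$. Gaussian integration by parts gives, for $t\in T$,
\[
F(T)=F(T\setminus\{t\})-w_t\sum_{t'\in T\setminus\{t\}}w_{t'}F(T\setminus\{t,t'\}).
\]
We claim that $F(T)\ge\frac12F(T\setminus\{t\})>0$, starting from $F(\emptyset)=1$. By induction on $|T|$ we have $0<F(T\setminus\{t,t'\})\le2F(T\setminus\{t\})$. The right-hand side is therefore at least $(1-8\rho^2k)F(T\setminus\{t\})$, which proves the claim.
\end{Proof}

\subsection{Bounding $\|J-\widetilde J\|_2$ in Part (a)}\label{sec:parta}

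Take $Y$ from Lemma~\ref{lem:hide} with $\ell=q/2$ and $\omega=3\delta/2$, independently of the cells. Then $cR\le\theta\le n^2$. Set
\[
\mu=\frac s{m^2},\qquad k=\lceil2\mu\rceil,\qquad r=\lceil10q\ln n\rceil,\qquad L=eC_1\left(\sqrt r+r\sqrt{\theta/m}\right),
\]
\[
\rho=\min\left\{\frac1{4\sqrt k},\frac1{2L}\right\},\qquad\alpha=\frac\rho4\sqrt{\frac\theta m}.
\]
Substituting, we get
\begin{equation}\label{eq:alpha}
\alpha\ge c\min\left\{\frac1{q\ln n},\ \sqrt{\frac{Rn}{s+n^2q\ln n}}\right\}.
\end{equation}
Since $s\ge n\ln^3n$, $q\le\ln n$ and $R\ge1$, it follows that $s\alpha^2\ge c\ln n$.

Let $\mathcal B$ be the event that some entry of $Y$ exceeds $L$ in magnitude. By~(iii) and Markov's inequality, $\Prob(\mathcal B)\le m^2e^{-r}\le n^{2-10q}$. Call a sample \emph{active} if fewer than $k$ earlier samples lie in its cell. Given the cells, define a distribution $\nu$ on the signs as follows. Draw $Y$. On $\mathcal B$, use independent uniform signs. Outside $\mathcal B$, draw the active signs of each cell $(a,b)$ from Lemma~\ref{lem:round} with $y=Y_{ab}$, independently for different cells, and give the inactive samples independent uniform signs.

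\begin{lem}\label{lem:bias}
For every outcome of the cells, $\beta(\nu)^2\le n^{-3q}$.
\end{lem}

\begin{Proof}
Let $1\le|S|\le q+1$. If $S$ contains an inactive sample, then $\widehat\nu(S)=0$. Otherwise let $s_{ab}$ be the number of its samples in cell $(a,b)$, and put $f(Y)=\rho^{|S|}\prod_{a,b}H_{s_{ab}}(Y_{ab})$. By~(i), $\E f(Y)=\E f(G)=0$, and so $\widehat\nu(S)=-\E\left(f(Y)\mathbf 1_{\mathcal B}\right)$. Since $2|S|\le r$, the inequalities of Jensen and H\"older give
\[
\E f(Y)^2\le\max_{a,b}\E\left(\rho|Y_{ab}+\mathrm ig|\right)^{2|S|}\le\left(\rho(L/e+\sqrt r)\right)^{2|S|}\le(\rho L)^{2|S|}.
\]
We have $s\rho^2\le m^2/32$ and $L\le n$. By the Cauchy--Schwarz inequality,
\[
\beta(\nu)^2\le\Prob(\mathcal B)\sum_{j=1}^{q+1}(s\rho^2L^2)^j\le n^{2-10q}\,n^{4(q+1)}\le n^{-3q}.
\]
\end{Proof}

\begin{lem}\label{lem:large}
If the cells are random and the signs are drawn from $\nu$, then $\|J-\widetilde J\|_2>\alpha$ with probability at least $(1-o(1))\,\omega$.
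\end{lem}

\begin{Proof}
By~(ii) and the bound on $\Prob(\mathcal B)$, with probability at least $(1-o(1))\omega$ we have $\norm Y\ge\sqrt{m\theta}$ and $\mathcal B$ does not occur. Fix such a $Y$, let $u,v$ be unit vectors with $u^TYv=\norm Y$, and put $W=u^TXv$, with $X$ as in Eqn.~\eqref{eq:compress}.

By Markov's inequality, a sample is inactive with probability at most $\mu/k\le1/2$. The expected number of active samples is the same in every cell, so it is at least $\mu/2$. Therefore
\[
\E W\ge\tfrac12\mu\rho\norm Y\ge2\alpha s/m .
\]
Now condition on the cells as well. Two active signs in the same cell have covariance $\rho^2(H_2(y)-y^2)<0$, and all other pairs are uncorrelated. The conditional variance of $W$ is thus at most $\sum_tu_{a_t}^2v_{b_t}^2$, which has mean $\mu$. Moving one sample from cell $(a,b)$ to cell $(a',b')$ changes the conditional mean of $W$ by at most $\frac12(|u_av_b|+|u_{a'}v_{b'}|)$. By the Efron--Stein inequality, the conditional mean has variance at most $\mu/2$.

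Hence $\operatorname{Var}W\le2\mu$, and Chebyshev's inequality gives $\Prob(W\le\alpha s/m)\le2/(s\alpha^2)=o(1)$. Eqn.~\eqref{eq:compress} completes the proof.
\end{Proof}

We now apply Lemma~\ref{lem:mix} for each outcome of the cells. By Lemma~\ref{lem:bias}, $\nu^*\ge(1-o(1))\nu$. The resulting sampler is exactly $(q+1)$-wise independent. By Lemma~\ref{lem:large}, its error exceeds $\alpha$ with probability at least $(1-o(1))\,3\delta/2>\delta$. Together with Eqn.~\eqref{eq:alpha}, this proves part~(a).

For Corollary~\ref{cor:signs}, run the same construction with $m=n$, $\omega=1$, $k=1$, and exactly one sample in each cell. Since $q\ge4$, we have $\theta=10^{-9}n^{2/q}\le\sqrt n$, and so $\rho\ge c/\sqrt{q\ln n}$. The proof of Lemma~\ref{lem:bias} applies, as now $s\rho^2L^2\le n^2/4$. With probability $1-o(1)$ we have $\norm Y\ge\sqrt{n\theta}$ and $\mathcal B$ does not occur. Given such a $Y$, the variable $u^TXv$ has mean at least $\rho\sqrt{n\theta}$, which tends to infinity, and variance at most $1$. Chebyshev's inequality and Lemma~\ref{lem:mix} give the corollary.

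\subsection{Bounding $\|J-\widetilde J\|_2$ in Part (b)}\label{sec:partb}

Here put $\alpha^2=\min\{1,10^{-3}n^{2/q}m/s\}$. Given the cells, define $\nu$ by drawing uniform $u,v\in\{\pm1\}^m$ and then independent signs $\xi_t$ with means $\alpha u_{a_t}v_{b_t}$. The variables $\xi_tu_{a_t}v_{b_t}$ are independent with mean $\alpha$. So, for every outcome of the cells, $u^TXv>s\alpha/2$ with probability at least $1-4/(s\alpha^2)\ge1/2$. In that case $\|J-\widetilde J\|_2>\alpha/2$, by Eqn.~\eqref{eq:compress}.

The coefficient $\widehat\nu(S)$ equals $\alpha^{|S|}$ if every index occurs an even number of times in each of the lists $(a_t)_{t\in S}$ and $(b_t)_{t\in S}$, and it is zero otherwise. For $|S|=2j$ this condition has probability at most $((2j-1)!!/m^j)^2\le(2j)!/m^{2j}$, and for odd $|S|$ it is impossible. Averaging over the cells gives $\E\beta(\nu)^2\le\sum_{j=1}^{q/2}(s\alpha^2/m)^{2j}$. Since $q\le\ln n$, we have $e^{q-2j}\le n^{1-2j/q}$ for $j\le q/2$. Therefore
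\[
2e^{q+1}\E\beta(\nu)\le2e\sum_{j=1}^{q/2}e^q\left(10^{-3}n^{2/q}\right)^j\le2en\sum_{j\ge1}(10^{-3}e^2)^j\le\frac n4 .
\]
Apply Lemma~\ref{lem:mix} for each outcome of the cells. By Jensen's inequality, the resulting sampler has error greater than $\alpha/2$ with probability at least $\frac12(1+n/4)^{-1}>1/n$. This proves part~(b).

\section{Proof of Theorem~\ref{thm:limited}}

For the lower bound, apply Theorem~\ref{thm:example}(a) with $s=n^4$. Since $R\le n^2$, the error exceeds $\epsilon=c\sqrt{Rn/s}$ with probability greater than $\delta$, and $s=c^2Rn\frobnorm J^2/\epsilon^2$. The inequality $K_{q+1}\le K_q$ holds by definition.

The upper bound follows from Lemmas~\ref{lem:sym} and~\ref{lem:walks}, which bound a trace moment for independent samples. We keep enough precision in them to prove Theorem~\ref{thm:full} as well.

\subsection{Bounding the Moments of $\widetilde A-\widehat A$}

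Let $s\ge Kn\frobnorm A^2/\epsilon^2$, and put $N=\widetilde A-\widehat A$ and $B=A-\widehat A$. The entries of $B$ are at most $\epsilon/(2n)$ in magnitude, so $\frobnorm B\le\epsilon/2$, and we may assume $\widehat A\ne0$. A sample at position $(i,j)$ contributes $z_{ij}=\|\widehat A\|_{\mathrm F}^2/(s\widehat A_{ij})$, and
\begin{equation}\label{eq:z}
|z_{ij}|\le\frac{2\epsilon}K,\qquad s\,p_{ij}z_{ij}^2\le\frac{\epsilon^2}{Kn}.
\end{equation}
For a random matrix $M$ and an integer $h\ge1$, define the norm $[M]_h=(\E\tr(MM^T)^h)^{1/(2h)}$. Let $Z_1,\dots,Z_{2s}$ be independent copies of $Z_1$, and let $\xi_1,\dots,\xi_{2s}$ be independent uniform signs. For a scale $\gamma\ge2\epsilon/K$, put
\[
\Gamma=\frac1\gamma\sum_{t=1}^{2s}\xi_tZ_t,\qquad d=\frac{2\epsilon^2}{K\gamma^2}.
\]

\begin{lem}\label{lem:sym}
For independent samples, $[N]_h\le2^{1/(2h)}\left(\gamma[\Gamma]_h+2\epsilon\sqrt{h/(Kn)}\right)$.
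\end{lem}

\begin{Proof}
Let $M=\sum_{t\le2s}\xi_t(Z_t-\widehat A/s)$. With probability at least $1/2$, at least $s$ of the signs are positive. Given such signs, averaging over all samples except $s$ with positive sign turns $M$ into a copy of $N$. Jensen's inequality gives $[M]_h^{2h}\ge\frac12[N]_h^{2h}$. By the triangle and Khintchine inequalities, $[M]_h\le\gamma[\Gamma]_h+2\sqrt{hs}\frobnorm A/s$, and the claim follows.
\end{Proof}

\begin{lem}\label{lem:walks}
If $h\le3\ln n$, $d\le\sqrt n$ and $\Lambda\ge\max\{100,8ed\}$, then
\[
[\Gamma]_h^{2h}\le4n\max_{0\le\Delta\le h}\left(\frac{8ed}{\max\{\Lambda,\Delta\}}\right)^{\Delta}\left(\sqrt\Delta+2\sqrt\Lambda+\sqrt{h/\Lambda}\right)^{2h}.
\]
\end{lem}

\begin{Proof}
View the $2s$ samples as the edges of a bipartite multigraph on the rows and columns. The trace is a sum over closed walks of length $2h$ that start at a row. After averaging over the signs, only walks that use each sample an even number of times remain. The \emph{shape} of a walk is obtained by renaming its vertices and edges in order of first appearance.

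Consider a shape with $j+1$ vertices and $j+\chi\le h$ edges. There are at most $n^{j+1}$ choices for its vertices and $(2s)^{j+\chi}$ choices for the indices of its distinct samples. By Eqn.~\eqref{eq:z} and independence, each sample contributes a factor of at most $d/(2sn)$. The shape therefore contributes at most $nd^j(d/n)^\chi$.

The edges by which vertices are first entered form a rooted spanning tree. Let $c_v$ be the number of children of $v$. A shape, together with one of the $\prod_vc_v!$ orderings of the children, is determined by three objects: a plane tree $T$ with $j$ edges, a list of $\chi$ further edges, and a closed walk of length $2h$ from the root that crosses every edge of $T$ at least twice. There are at most $4^j$ plane trees and $(h+1)^{2\chi}$ lists.

To count the walks, give the edges from $v$ to its children the weight $w_v=\max\{1,\sqrt{\Lambda/c_v}\}$, and give the further edges weight $1$. Let $\mathcal W$ be the weighted adjacency matrix. Each walk to be counted has weight at least $\prod_vw_v^{2c_v}$, so there are at most $\norm{\mathcal W}^{2h}\prod_vw_v^{-2c_v}$ of them. Here and below, products run over vertices with $c_v\ge1$.

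Put $\Delta=\max_vc_v$, and call $v$ \emph{heavy} if $c_v>\Lambda$ and \emph{light} otherwise. There are at most $h/\Lambda$ heavy vertices. We split the edges into four classes.
\begin{itemize}
\item The tree edges with a light parent have matrix $F+F^T$, where the rows of $F$ have disjoint supports and squared lengths at most $\Lambda$. Its norm is at most $2\sqrt\Lambda$.
\item The tree edges with a heavy parent and a light child form disjoint unweighted stars, of norm at most $\sqrt\Delta$.
\item The tree edges between heavy vertices form an unweighted bipartite graph with at most $h/\Lambda$ edges, of norm at most $\sqrt{h/\Lambda}$.
\item The further edges have norm at most $\chi$.
\end{itemize}
With $\lambda_\Delta=\sqrt\Delta+2\sqrt\Lambda+\sqrt{h/\Lambda}\ge20$, we obtain
\[
\norm{\mathcal W}^{2h}\le(\lambda_\Delta+\chi)^{2h}\le\lambda_\Delta^{2h}e^{h\chi/10}\le\lambda_\Delta^{2h}n^{0.3\chi}.
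\]
Also, using $c_v!\ge(c_v/e)^{c_v}$ and $\sum_vc_v=j$,
\[
\prod_v\frac{d^{c_v}}{c_v!\,w_v^{2c_v}}\le\prod_v\left(\frac{ed}{\max\{\Lambda,c_v\}}\right)^{c_v}\le8^{-j}\left(\frac{8ed}{\max\{\Lambda,\Delta\}}\right)^\Delta .
\]
Thus $[\Gamma]_h^{2h}$ is at most $n$ times the maximum in the statement, times
\[
\sum_{j\ge0}4^j8^{-j}\sum_{\chi\ge0}\left((h+1)^2d\,n^{-0.7}\right)^\chi\le4 .
\]
\end{Proof}

\subsection{Bounding $\|A-\widetilde A\|_2$}

Take $h=q/2$. The polynomial $\tr(NN^T)^h$ is a sum of terms that each depend on at most $q$ samples. Hence $[N]_h$ is the same for $q$-wise independent samples as for independent ones. Choose
\[
\gamma=\max\left\{\frac{2\epsilon}K,\ \epsilon\sqrt{\frac2{K\sqrt n}}\right\},\qquad\Lambda=\max\{100,8ed\},
\]
so that $d\le\sqrt n$. Lemma~\ref{lem:walks} gives $[\Gamma]_h\le Cn^{1/q}(\sqrt d+\sqrt q)$. Since $\gamma\sqrt d=\epsilon\sqrt{2/K}$ and $q\le\sqrt n$, Lemma~\ref{lem:sym} and Markov's inequality give
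\[
\Prob\left(\norm N>\epsilon/2\right)\le n\left(C\Big(\frac1{\sqrt K}+\frac{\sqrt q}K\Big)\right)^q .
\]
This is at most $\delta$ once $K$ is a large enough constant multiple of $R+\sqrt{qR}$. As $\|A-\widetilde A\|_2\le\norm N+\epsilon/2$, the upper bound follows. If $\delta=1/n$ and $q\le4\ln n/\ln\ln n$, then $R\ge\ln n\ge q$, which gives the last assertion of Theorem~\ref{thm:limited}.

For Corollary~\ref{cor:threshold}, take $\delta=1/n$ and an even $q=(4\pm\eta)\ln n/\ln\ln n+O(1)$. Then $R=(\ln n)^{4/(4\pm\eta)+o(1)}$. With the plus sign, $R+\sqrt{qR}=o(\ln n)$. With the minus sign, $R/\ln n\to\infty$. Monotonicity in $q$ completes the proof.

\section{Proof of Theorem~\ref{thm:full}}

Put $K_0=\sqrt{8\ln(n/\delta)/\ln\ln n}$ and fix $\eta\in(0,1)$. We show that, for $n$ large in terms of $\eta$, the factor $(1+\eta)K_0$ suffices and the factor $(1-\eta)K_0$ does not. The samples are now independent.

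\subsection{Bounding $\|\widetilde A-\widehat A\|_2$}

\begin{lem}\label{lem:noise}
If $K=(1+\eta)K_0$, then $\Prob\left(\norm N>\epsilon/(1+\eta/2)\right)=o(\delta)$.
\end{lem}

\begin{Proof}
Take $h=\lceil\ln(n/\delta)\rceil$, $\gamma=2\epsilon/K$ and $\Lambda=h^{3/4}$, and put $D=2h/\ln\ln n$. Then $K_0=(2+o(1))\sqrt D$, $d=K/2=O(\sqrt D)$, and $2\sqrt\Lambda+\sqrt{h/\Lambda}=o(\sqrt D)$.

Write $\Delta=xD$ in Lemma~\ref{lem:walks}. If $x\le1/10$, the expression being maximized is at most $((1+o(1))D/10)^h$. If $x>1/10$, then $\ln(\Delta/(8ed))\ge(\frac12-o(1))\ln\ln n$, and the expression is at most
\[
\left((1+o(1))\,D\,x\,e^{-(1-o(1))x}\right)^h\le\left((1+o(1))\,D/e\right)^h .
\]
Lemma~\ref{lem:sym} now gives $[N]_h\le(1+o(1))\,n^{1/(2h)}e^{-1/2}\epsilon/(1+\eta)$. By Markov's inequality, the probability in question is at most
\[
ne^{-h}\left((1+o(1))\frac{1+\eta/2}{1+\eta}\right)^{2h}=o(\delta).
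\]
\end{Proof}

\subsection{Bounding $\|A-\widetilde A\|_2$ from Above}

The triangle inequality would lose a factor of two at this point. We show instead that $N$ and $B$ act on nearly orthogonal subspaces, using the following form of Talagrand's inequality.

\begin{thm}\label{thm:tal}\textsc{[\cite{Bou02}]}
Let $V_1,\dots,V_s$ be i.i.d.\ centered random vectors in a Euclidean space. Suppose that $\|V_t\|\le\kappa$ and that $\sum_t\E\langle V_t,F\rangle^2\le\sigma^2$ for every unit vector $F$. Then, for every $x>0$, with probability at least $1-e^{-x}$,
\[
\Big\|\sum_tV_t\Big\|\le2\,\E\Big\|\sum_tV_t\Big\|+C\left(\sigma\sqrt x+\kappa x\right).
\]
\end{thm}

\begin{lem}\label{lem:cross}
If $K=(1+\eta)K_0$, then $\|NB^T\|_2+\|B^TN\|_2=o(\epsilon^2)$ with probability at least $1-2n^{-2}$.
\end{lem}

\begin{Proof}
Use the Frobenius norm and $V_t=(Z_t-\E Z_t)B^T$, so that $\sum_tV_t=NB^T$. Every column of $B$ has length at most $\epsilon/(2\sqrt n)$. By Eqn.~\eqref{eq:z}, we may take $\kappa=2\epsilon^2/(K\sqrt n)$, and for $\frobnorm F=1$,
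\[
\sum_t\E\langle V_t,F\rangle^2\le\frac{\epsilon^2}{Kn}\frobnorm{FB}^2\le\frac{\epsilon^4}{4Kn},\qquad\E\|NB^T\|_{\mathrm F}^2\le\frac{\epsilon^2}K\frobnorm B^2\le\frac{\epsilon^4}{4K}.
\]
Since $K\to\infty$, Theorem~\ref{thm:tal} with $x=2\ln n$ gives the bound on $NB^T$. The bound on $B^TN$ follows by exchanging rows and columns.
\end{Proof}

The matrix $NN^T+BB^T$ has the same norm as the block matrix $\left(\begin{smallmatrix}N^TN&N^TB\\B^TN&B^TB\end{smallmatrix}\right)$. Hence
\[
\|A-\widetilde A\|_2^2=\norm{N-B}^2\le\max\left\{\norm N^2,\norm B^2\right\}+\|B^TN\|_2+2\|NB^T\|_2 .
\]
By Lemmas~\ref{lem:noise} and~\ref{lem:cross}, the right-hand side is less than $\epsilon^2$ except with probability $o(\delta)+2n^{-2}\le\delta$.

\subsection{Bounding $\|A-\widetilde A\|_2$ from Below}

Fix $\epsilon>0$ and a real number $k\ge1$. Let every entry in the last $n-1$ rows of $A$ equal $a=(1+1/n)\epsilon/(2n)$. Let the first row be constant and positive, with its value chosen so that $\frobnorm A^2=k\epsilon^2$. Then $A$ has rank one and $\widehat A=A$. Take $s=\lceil(1-\eta)K_0nk\rceil$ and write $K=s/(nk)$.

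The number of samples in each of the last $n-1$ rows is binomial with mean $\mu=(1+o(1))K/4$. Each such sample adds $z=(1+o(1))\,2\epsilon/K$ to an entry. Put $\Delta=\lceil(1+\eta)K^2/4\rceil$. If one of these rows receives at least $\Delta$ samples, then that row of $\widetilde A-A$ has length at least $z\sqrt\Delta-a\sqrt n>\epsilon$. For a given row, this happens with probability at least
\[
\binom s\Delta\left(\frac\mu s\right)^\Delta\left(1-\frac\mu s\right)^s\ge\left(\frac\mu\Delta\right)^\Delta e^{-2\mu}=\exp\left(-\left(\tfrac12+o(1)\right)\Delta\ln\ln n\right)\ge\left(\frac\delta n\right)^{1-\eta},
\]
where the last step uses $(1+\eta)(1-\eta)^2<1-\eta$. Multinomial counts are negatively associated~\cite{JP83}, so the probability that all these rows receive fewer than $\Delta$ samples is at most the product of the individual probabilities. The algorithm therefore fails with probability at least
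\[
1-\exp\left(-(n-1)(\delta/n)^{1-\eta}\right)\ge1-\exp\left(-\delta n^\eta/2\right)>\delta .
\]
This completes the proof of Theorem~\ref{thm:full}.

\end{document}
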